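# Sharp Tracking Rates in Stochastic Stackelberg Games with Asynchronous Algorithmic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision-maker keeps changing a game, learning agents must track a moving equilibrium, and they rarely update at the same pace. We ask whether letting some agents update more often can make tracking worse than if all were as slow as the slowest, and by how much. Let $\chi$ be the ratio of the largest to the smallest update probability. The standard analysis bounds the loss in mean squared error by a factor $\chi$. We determine the exact power. First, for small-step stochastic gradient play in $\mu$-strongly monotone, $L$-Lipschitz games, the worst-case factor is of order $\chi^{(L-\mu)/(L+\mu)}$. In potential games the exponent becomes $((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu))^2$. An oblivious decision-maker attains both with quadratic games. Second, for arbitrary $\rho$-contracting algorithms, the exact exponent solves a scalar equation and is attained by best response dynamics. Finally, if the decision-maker only sets prices for unconstrained gradient agents, the factor is at most of order $\log^2(2\chi)$.

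## 1 Introduction

Platforms and regulators regularly revise the rules under which firms compete, and the firms adapt at very different speeds. One seller may reprice every minute while its rival reprices once a day. A decision-maker who observes such a market would like to know how far current play can be from the current equilibrium.

Frankel et al. (2024) model this interaction as a stochastic Stackelberg game whose followers run contracting learning algorithms. For an *oblivious* decision-maker, who deploys actions without regard to the agents' behavior, they bound the equilibrium tracking error by a transient, a noise term, and a drift term. Their examples include asynchronous gradient play, in which agent $i$ updates with probability $p_i$. They handle it by weighting agent $i$'s squared error by $1/p_i$.

This weighting discounts the errors of the fast agents. Returning to the Euclidean norm, in which the decision-maker's loss is assumed smooth, costs a factor $\chi=p_{\max}/p_{\min}$. One might expect that factor to be an artifact, since additional updates ought to help. We show that a definite power of it is real. By changing how the agents interact, a decision-maker can pass an error from slow agents to successively faster ones and enlarge it along the way, even while the equilibrium stands still.

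### 1.1 Contributions

We measure the loss against the tracking guarantee for agents who all update with probability $p_{\min}$.

- ***Gradient Agents***: In Section 3, we show that for small step-sizes the worst-case loss is $\Theta(\chi^\beta)$, where $\beta=(L-\mu)/(L+\mu)$. We also find the exact exponent for potential games. The upper bound allows nonlinear games, constraints, and an adaptive decision-maker. When the drift is small, no choice of common step-size avoids the loss.
- ***General Contracting Agents***: In Section 4, we find the exact exponent $\alpha(\rho)\in(0,1)$ for the class of all $\rho$-contracting algorithms run asynchronously. It satisfies $\alpha(\rho)\sim\rho^2/e$ as $\rho\to0$.
- ***Price-Setting Decision-Maker***: In Section 5, we show that additive incentives cost unconstrained gradient agents at most a factor $\mathcal O(\log^2(2\chi))$. Their polynomial loss therefore requires a decision-maker who alters the interactions.

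### 1.2 Related Work

**Tracking Under Drift.** Cutler et al. (2023) give last-iterate tracking bounds for stochastic optimization, and Frankel et al. (2024) extend them to strongly monotone games. We adopt the latter's framework. Duvocelle et al. (2023) also study equilibrium tracking in time-varying games. Our concern is the dependence of such bounds on unequal update rates.

**Asynchronous & Block-Coordinate Methods.** Weighting blocks by inverse probabilities is a standard device, used for games by Narang et al. (2022). The closest result to Section 4 is the mean-square bound of Combettes and Pesquet (2019) for random block updates of iteration-dependent contractions. It passes through a weighted norm, and its Euclidean form carries the factor $\chi$. Chasnov et al. (2019) prove local convergence with non-uniform learning rates in a fixed game. To our knowledge, the optimal power of $\chi$ has not been determined for gradient play or for general contractions.

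**Parabolic Regularity.** After a change of variables, the mean dynamics of asynchronous play form a finite-dimensional parabolic equation with time-dependent coefficients. For such equations, Disser et al. (2017) obtain a perturbative gain over the energy estimate, and Bechtel et al. (2024) derive counterexamples from the self-similar solutions of Mooney (2021). We borrow the idea of looking for self-similar extremals. Our weights in Section 3 are those of the quadratic $K$-functional of interpolation theory (Bergh and Löfström, 1976), and Section 5 adapts Campanato's comparison method (Giaquinta, 1983). No theorem from these works is needed in the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For a joint action $x=(x_1,\dots,x_n)$ and weights $g_i\ge0$, set $\|x\|_g^2=\sum_i g_i\|x_i\|^2$. Positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $L/\mu$ for gradient play and only on $\rho$ for contracting algorithms. They never depend on the dimension, the number of agents, or the update probabilities.

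### 2.1 Induced Games & Drift

Agent $i$ chooses $x_i$ in a nonempty closed convex set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^m$. An action $u$ of the decision-maker determines costs $f_i^u$ and the map $\omega_u=(\nabla_1f_1^u,\dots,\nabla_nf_n^u)$.

**Assumption 1.** There are $0<\mu<L$ such that every $\omega_u$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal X$.

The action $u_t$ in round $t$ thus induces a unique Nash equilibrium $x_t^\star$. We write $\omega_t=\omega_{u_t}$ and denote the *tracking error* by $r_t=x_t-x_t^\star$.

**Assumption 2.** The process $(x_t,u_t)$ starts at a deterministic point and is adapted to a filtration $(\mathcal F_t)$. Moreover, $\|x^\star_{t+1}-x^\star_t\|\le\Delta$ for all $t$.

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. In the *potential case*, each $\omega_u$ is in addition the gradient of a $C^2$ function with Hessian between $\mu I$ and $LI$. The following parameters let us treat both cases together.

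| | $\Lambda$ | $\kappa$ | $\beta=\frac{\kappa-1}{\kappa+1}$ |
|---|---|---|---|
| General case | $L$ | $\frac L\mu$ | $\frac{L-\mu}{L+\mu}$ |
| Potential case | $\sqrt{\mu L}$ | $\frac{L+\mu}{2\sqrt{\mu L}}$ | $\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^2$ |

In either case, $r=x-x'$ and $v=(\omega_u(x)-\omega_u(x'))/\Lambda$ satisfy
$$\|r\|^2+\|v\|^2\le2\kappa\langle r,v\rangle.\tag{1}$$
In the general case, this follows from $\|v\|\le\|r\|$ and $\|r\|^2\le\kappa\langle r,v\rangle$. In the potential case, $\Lambda v=Hr$ for an averaged Hessian $H$, and (1) follows from $(H-\mu I)(H-LI)\preceq0$.

### 2.2 Asynchronous Algorithmic Agents

In round $t$, agent $i$ is active if a Bernoulli variable $\theta_{i,t}$ with mean $p_i\in(0,1]$ equals one. Let $P$ be the block-diagonal matrix with blocks $p_iI$, and let $\chi=p_{\max}/p_{\min}$. *Asynchronous stochastic gradient play* (Frankel et al., 2024, Example 2) is the update
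$$x_{i,t+1}=\operatorname{proj}_{\mathcal X_i}\big(x_{i,t}-\gamma\,\theta_{i,t}\,(\omega_{t,i}(x_t)+\zeta_{i,t})\big).\tag{ASGP}$$
Here $\mathbb E_t\zeta_t=0$, $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$, and $\theta_t$ is independent of $(\mathcal F_t,\zeta_t)$.

Our upper bounds for ASGP use only that $\theta_{i,t}$ lies in $[0,1]$ and has mean $p_i$. They therefore also cover synchronous agents with unequal step-sizes $\gamma p_i$.

### 2.3 The Challenges Posed by Asynchrony

When every agent updates with probability $p_{\min}$, the long-run error is bounded by a constant times
$$\varepsilon_\gamma:=\frac{\gamma\sigma^2}{\mu}+\Big(\frac{\Delta}{\gamma\mu p_{\min}}\Big)^2.$$
For unequal probabilities, the weighted-norm argument (Lemma 1(a)) gives
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|r_t\|^2\lesssim\varepsilon_\gamma
\qquad\text{and}\qquad
\limsup_{t\to\infty}\mathbb E\|r_t\|^2\lesssim\chi\,\varepsilon_\gamma .$$
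Unequal speeds are thus harmless on average, but the guarantee for any given round is much weaker.

> Challenge 1: *Between $\varepsilon_\gamma$ and $\chi\varepsilon_\gamma$, where does the worst-case last-iterate error of gradient play lie?*

> Challenge 2: *What is the answer if we know only that the agents' algorithm is contracting?*

> Challenge 3: *Which interventions avoid the loss?*

## 3 Oblivious Decision-Maker & Gradient Agents

### 3.1 Expected Tracking Error

**Theorem 1** (Upper bound). *Suppose that Assumptions 1 and 2 hold and the agents run ASGP with $\gamma L\le c$. Then, for all $t$,*
$$\mathbb E\|r_t\|^2\lesssim\chi^{\beta+C\gamma L}\Big(e^{-c\gamma\mu p_{\min}t}\|r_0\|^2+\varepsilon_\gamma\Big).$$
*In particular, the prefactor is $\mathcal O(\chi^\beta)$ whenever $\gamma L\log\chi\le1$.*

The proof, in Appendix B.1, replaces the fixed weights $1/p_i$ by weights close to $\tau^\beta/(1+p_i\tau)$, where $\tau$ measures the time remaining until round $t$. Agents who still have time to react receive weights roughly proportional to $1/p_i$, and the others receive roughly equal weights. The exponent $\beta$ is the value at which the one-step change can be bounded by completing a square.

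### 3.2 A Matching Lower Bound

**Theorem 2** (Lower bound). *Fix $0<\mu<L$, $\chi>1$ and $p_{\min}\in(0,1/\chi]$, and consider either the general or the potential case. There are $\gamma_0>0$ and update probabilities with minimum $p_{\min}$ and maximum $\chi p_{\min}$ with the following property. For all $\gamma\le\gamma_0$ and $\sigma,\Delta\ge0$, an oblivious decision-maker can deploy a random sequence of quadratic games satisfying Assumptions 1 and 2 such that ASGP, started at $x_0^\star$, obeys*
$$\limsup_{t\to\infty}\mathbb E\|r_t\|^2\gtrsim\chi^\beta\varepsilon_\gamma.$$
*The actions are scalar and unconstrained. The noise is i.i.d. Gaussian and affects only the slowest agent.*

The decision-maker alternates between two phases. In the first, noise and drift build up a squared error of order $\varepsilon_\gamma$ in the slowest agent. In the second, the equilibrium is frozen and the interactions move this error to ever faster agents. The construction is in Appendix B.2.

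Together, the two theorems identify the best achievable error in the low drift-to-noise regime.

**Corollary 1** (Optimally tuned play). *Fix $\sigma>0$ and the update probabilities, and set*
$$\gamma_\star=\Big(\frac{\Delta^2}{\mu\sigma^2p_{\min}^2}\Big)^{1/3},\qquad
\varepsilon_\star=\Big(\frac{\Delta\sigma^2}{\mu^2p_{\min}}\Big)^{2/3}.$$
*For all sufficiently small $\Delta>0$, the step-size $\gamma_\star$ guarantees $\limsup_t\mathbb E\|r_t\|^2\lesssim\chi^\beta\varepsilon_\star$. For the probabilities of Theorem 2 and all sufficiently small $\Delta$, every constant step-size has worst-case long-run error $\gtrsim\chi^\beta\varepsilon_\star$.*

For example, take $L=2\mu$ and $\chi=1000$. Then $\chi^\beta=10$ in general games, and $\chi^\beta\approx1.2$ in potential games.

## 4 General Contracting Agents

We now allow any algorithm that satisfies the conditional form of Definition 1 of Frankel et al. (2024).

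**Definition 1.** Let $\rho\in(0,1)$ and $s\ge0$. The agents run an *asynchronous $\rho$-contracting algorithm* if each round produces a proposal $\hat x_{t+1}\in\mathcal X$ with
$$\mathbb E_t\|\hat x_{t+1}-x_t^\star\|^2\le\rho^2\|x_t-x_t^\star\|^2+s^2,$$
and agent $i$ moves to $\hat x_{i,t+1}$ when $\theta_{i,t}=1$ and otherwise stays put. The vector $\theta_t$ is independent of $(\mathcal F_t,\hat x_{t+1})$.

Define
$$\Phi_\alpha(x)=x\int_0^1e^{-x(1-z)}z^{\alpha-1}\,dz,$$
and let $\alpha=\alpha(\rho)$ solve
$$\rho^2\max_{x>0}\Phi_\alpha(x)=1.\tag{2}$$
Appendix C.1 shows that (2) has a unique solution in $(0,1)$, and that $\alpha(\rho)\sim\rho^2/e$ as $\rho\to0$.

**Theorem 3** (Exact exponent for contracting algorithms).

1. *Under Assumption 2, every asynchronous $\rho$-contracting algorithm satisfies*
$$\mathbb E\|r_t\|^2\lesssim\chi^{\alpha}\Big(e^{-cp_{\min}t}\|r_0\|^2+s^2+\Big(\frac\Delta{p_{\min}}\Big)^2\Big).$$
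2. *For every $\chi>1$, there are update probabilities with ratio $\chi$ and a deterministic sequence of strongly monotone quadratic games with a common equilibrium such that best response is $\rho$-contracting with $s=0$, and*
$$\mathbb E\|r_t\|^2\gtrsim\chi^\alpha\|r_0\|^2$$
*for some $t$ and some $r_0\ne0$.*

No smallness condition is needed in the upper bound. For small step-sizes, however, Theorem 1 is stronger: as $\gamma\to0$, the contraction factor of gradient play tends to one, and so does $\alpha(\rho)$.

## 5 Price-Setting Decision-Maker

Many interventions, including linear taxes and subsidies, act additively, so that $\omega_u(x)=\omega(x)+b(u)$. If $\mathcal X=\mathbb R^m$, then $\omega_{t+1}-\omega_t$ is the constant $\omega(x_t^\star)-\omega(x_{t+1}^\star)$. Assumptions 1 and 2 then imply
$$\|\omega_{t+1}(x)-\omega_t(x)\|\le L\Delta\qquad\text{for all }x\text{ and }t.\tag{3}$$
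This condition rules out a polynomial loss.

**Theorem 4** (Additive incentives). *Suppose that Assumptions 1 and 2 and condition (3) hold, with $\mathcal X=\mathbb R^m$. If the agents run ASGP with $\gamma L\log^2(2\chi)\le c$, then*
$$\limsup_{t\to\infty}\mathbb E\|r_t\|^2\lesssim\log^2(2\chi)\,\varepsilon_\gamma.$$

The proof, in Appendix D, first shows that noiseless play in a fixed game is Hölder continuous in time, uniformly in the speeds. It then compares ASGP with such play on $\mathcal O(\log(2\chi))$ nested time windows.

## 6 Discussion

For synchronous agents, the motion of the equilibrium is all one needs to know about the decision-maker's sequence. For asynchronous agents, this information yields the factor $\chi^\beta$ and no better, whereas control of the whole gradient map yields a logarithmic factor. The loss can also be removed by averaging observations over the slowest agent's relaxation time, or by having all agents slow down to the rate $p_{\min}$.

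Several questions remain open. Theorem 2 uses small step-sizes and a number of agents that grows with $\chi$. We have not determined the exact loss of gradient play at a fixed step-size or for a fixed number of agents. We have not optimized the dependence of the constants on $L/\mu$, and we do not know whether the square in Theorem 4 is necessary.

## Appendix Organization

Appendix A reduces tracking bounds to the construction of suitable weights. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Technical Lemma

Let $\tilde r_t=x_{t+1}-x_t^\star$ be the error after the agents move and before the equilibrium does. Then $\|r_{t+1}-\tilde r_t\|\le\Delta$.

**Lemma 1.** *Let $h,c_0\in(0,1]$ and $\varepsilon\ge0$ satisfy $\Delta\le hp_{\min}\sqrt\varepsilon$ and*
$$\mathbb E\|\tilde r_t\|_{1/p}^2\le\mathbb E\|r_t\|_{1/p}^2-c_0h\,\mathbb E\|r_t\|^2+h\varepsilon\qquad\text{for all }t.\tag{4}$$
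*Set $B_t=e^{-c_0hp_{\min}t/2}\|r_0\|^2+\varepsilon$. The following hold, with constants that may depend on $c_0$.*

*(a) We have $p_{\min}\mathbb E\|r_t\|^2_{1/p}\lesssim B_t$. If $N\ge1/(hp_{\min})$, then $\frac1N\sum_{j=t}^{t+N-1}\mathbb E\|r_j\|^2\lesssim B_t$.*

*(b) Suppose that weights $g^0,\dots,g^M$ and numbers $n_k,\Gamma\ge0$ satisfy:*

- *(W1) $\mathbb E\|\tilde r_t\|^2_{g^k}\le\mathbb E\|r_t\|^2_{g^{k+1}}+n_k$ for all $t$ and all $k<M$;*
- *(W2) $g_i^0\gtrsim1$, $g_i^k\lesssim\Gamma$, and $g_i^M\lesssim\Gamma p_{\min}/p_i$ for all $i$ and $k$;*
- *(W3) $M\lesssim1/(hp_{\min})$ and $\sum_{k<M}n_k\lesssim\Gamma\varepsilon$.*

*Then $\mathbb E\|r_t\|^2\lesssim\Gamma B_t$ for all $t$.*

*Proof.* (a) Let $V_t=\mathbb E\|r_t\|^2_{1/p}$ and $\lambda=c_0hp_{\min}/2$. Young's inequality gives
$$V_{t+1}\le(1+\lambda)\,\mathbb E\|\tilde r_t\|^2_{1/p}+(1+\lambda^{-1})\,\Delta^2/p_{\min}.$$
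Using (4) and $p_{\min}V_t\le\mathbb E\|r_t\|^2$, we obtain
$$V_{t+1}\le V_t-\frac{c_0h}2\,\mathbb E\|r_t\|^2+Ch\varepsilon\le(1-\lambda)V_t+Ch\varepsilon.$$
Iterating the outer inequality proves the first claim. Summing the left inequality over the window then proves the second.

(b) Let $M'=\min\{M,t\}$ and $W_k=\mathbb E\|r_{t-k}\|^2_{g^k}$. By Minkowski's inequality and (W1),
$$\sqrt{W_k}\le\sqrt{W_{k+1}+n_k}+C\sqrt\Gamma\,\Delta\qquad(k<M').$$
Since $\sqrt{(a+d)^2+n}\le\sqrt{a^2+n}+d$ for nonnegative $a,d,n$, induction yields
$$\sqrt{W_0}\le\Big(W_{M'}+\sum_{k<M'}n_k\Big)^{1/2}+C\sqrt\Gamma M\Delta.$$
Hence $\mathbb E\|r_t\|^2\lesssim W_{M'}+\Gamma\varepsilon$. If $M'=M$, then (W2) and (a) give $W_{M'}\lesssim\Gamma B_{t-M}$. Otherwise $W_{M'}\lesssim\Gamma\|r_0\|^2\le\Gamma B_0$. In both cases $B_{t-M'}\lesssim B_t$ by (W3). □

## B Proofs for Gradient Agents

Throughout this appendix, $\eta=\gamma\Lambda$. Since $\Lambda\ge\mu$, we have $\gamma^2\sigma^2\le\eta\varepsilon_\gamma$ and $\Delta\le\eta p_{\min}\sqrt{\varepsilon_\gamma}$.

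### B.1 Proof of Theorem 1

**One step.** Fix a round and suppress its index. Let $v=(\omega(x)-\omega(x^\star))/\Lambda$. The equilibrium satisfies $x_i^\star=\operatorname{proj}_{\mathcal X_i}(x_i^\star-\gamma\theta_i\omega_i(x^\star))$. Projections are nonexpansive, so
$$\|\tilde r_i\|\le\|r_i-\theta_i(\eta v_i+\gamma\zeta_i)\|.$$
Squaring and using $\theta_i^2\le\theta_i$ gives
$$\mathbb E_t\|\tilde r_i\|^2\le\|r_i\|^2+p_i\big(-2\eta\langle r_i,v_i\rangle+\eta^2\|v_i\|^2+\gamma^2\,\mathbb E_t\|\zeta_i\|^2\big).\tag{5}$$
Divide by $p_i$, sum over $i$, and apply (1). For $\eta\le1/\kappa$, this proves (4) with $h=\eta$, $c_0=1/\kappa$ and $\varepsilon=\varepsilon_\gamma$.

**The weights.** Define
$$\nu=\frac{(1+\kappa)\eta}{1-\kappa\eta},\qquad\bar\kappa=(1+\nu)\kappa,\qquad b=\frac{\bar\kappa-1}{\bar\kappa+1}+\frac\nu2.$$
These choices give $\nu=(1+\bar\kappa)\eta$. For small $\eta$, we have $\nu\le1$ and $\beta\le b\le\min\{1,\beta+C\eta\}$. For $\tau\ge1$, set
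$$w_i=\frac1{1+p_i\tau},\qquad G_i(\tau)=\tau^bw_i.$$
Note that $p_iG_i(\tau)=\tau^{b-1}(1-w_i)$. With $z=\nu/\tau\le\nu$,
$$\frac{G_i(\tau+\nu)}{G_i(\tau)}=\frac{(1+z)^b}{1+(1-w_i)z}\ge\exp\Big(bz-\frac{z^2}2-(1-w_i)z\Big)\ge1+z\Big(w_i-\frac2{1+\bar\kappa}\Big).$$
Therefore
$$G_i(\tau+\nu)-G_i(\tau)\ge\eta\tau^{b-1}\big((1+\bar\kappa)w_i^2-2w_i\big).$$
Combining this with (5), we find
$$\mathbb E_t\|\tilde r\|^2_{G(\tau)}-\|r\|^2_{G(\tau+\nu)}\le\eta\tau^{b-1}(Q+\varepsilon_\gamma),\tag{6}$$
where
$$Q=\sum_i\Big[\big(2w_i-(1+\bar\kappa)w_i^2\big)\|r_i\|^2-2(1-w_i)\langle r_i,v_i\rangle\Big]+\eta\|v\|^2.$$

**Completing the square.** Expanding the right side verifies the identity
$$(1+\bar\kappa)Q=\|r\|^2+(1+\nu)\|v\|^2-2\bar\kappa\langle r,v\rangle-\sum_i\big\|v_i+\big(1-(1+\bar\kappa)w_i\big)r_i\big\|^2.$$
The first three terms sum to at most $(1+\nu)(\|r\|^2+\|v\|^2-2\kappa\langle r,v\rangle)$, which is nonpositive by (1). Thus $Q\le0$.

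**Conclusion.** Take
$$\tau_k=\frac1{p_{\max}}+k\nu,\qquad M=\Big\lceil\frac1{\nu p_{\min}}\Big\rceil,\qquad g^k=p_{\max}^b\,G(\tau_k).$$
By (6), condition (W1) holds with $n_k=p_{\max}^b\eta\tau_k^{b-1}\varepsilon_\gamma$. Since $1/p_{\min}\le\tau_M\le3/p_{\min}$, we have
$$g_i^0\ge\tfrac12,\qquad g_i^k\le3\chi^b,\qquad g_i^M\le3\chi^bp_{\min}/p_i.$$
Finally, $\eta\le\nu\le\tau_0$ implies
$$\sum_{k<M}n_k\le p_{\max}^b\,\varepsilon_\gamma\int_0^{\tau_M}\tau^{b-1}d\tau\le\frac{3\chi^b\varepsilon_\gamma}{\beta}.$$
Lemma 1(b) with $\Gamma=\chi^b$ completes the proof. □

### B.2 Proof of Theorem 2

We first construct a trajectory of the mean dynamics. Let $e_1$ be the first coordinate vector.

**Lemma 2.** *For $\kappa,\chi>1$, there are a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ with $1=d_1<\dots<d_n=\chi$ and a piecewise $C^1$ curve $y:[0,S]\to\mathbb R^n\setminus\{0\}$ such that $y(0)=e_1$, $\|y(S)\|^2\gtrsim\chi^\beta$, and $v=-D^{-1}\dot y$ satisfies*
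$$\|v\|=\|y\|,\qquad\langle y,v\rangle\ge\|y\|^2/\kappa.\tag{7}$$

*Proof.* It suffices to find a curve along which $y$ and $v$ are nonzero and form an angle of at most $\arccos(1/\kappa)$. A change of time parameter then gives (7).

Let $a=1+\kappa$ and define
$$\varphi(z)=(1+az)e^{-z},\qquad H=2\kappa\varphi\varphi'-\varphi^2-(\varphi')^2.$$
Since $\varphi'(z)=(\kappa-az)e^{-z}$, direct computation gives
$$H(z)=a^2e^{-2z}\big(\beta+2az(\beta-z)\big),\qquad z^{\beta-1}H(z)=\frac d{dz}\Big[a^2z^\beta(1+az)e^{-2z}\Big].$$
Let $0<\tau\le\beta$. The first identity gives $H(\tau)\ge a^2\beta e^{-2\tau}$. The second, together with $1+a\beta=\kappa$, gives
$$\int_1^\chi H(\tau z)z^{\beta-1}dz\ge-a^2(1+a\tau)e^{-2\tau}\ge-a^2\kappa e^{-2\tau}.$$
Consequently, for any $B>\kappa/\beta$,
$$BH(\tau)+\int_1^\chi H(\tau z)z^{\beta-1}dz\ge a^2e^{-2}(B\beta-\kappa)>0.\tag{8}$$
By continuity, (8) also holds at $\tau=0$.

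Put $C_0=1+\int_1^\infty\varphi(\beta z)^2dz$. Fix $B>\kappa/\beta$, depending only on $\kappa$, so large that $\ell=\sqrt B\,\varphi(\beta)$ satisfies
$$2\arctan(\sqrt{C_0}/\ell)\le\arccos(1/\kappa).$$
Partition $[1,\chi]$ into intervals with right endpoints $d_2,\dots,d_n$ and masses $\pi_2,\dots,\pi_n$ under $z^{\beta-1}dz$. Set $d_1=1$ and $\pi_1=B$. By (8) and uniform continuity, a sufficiently fine partition satisfies
$$\sum_i\pi_iH(d_i\tau)>0\quad\text{for all }\tau\in[0,\beta],\qquad\sum_{i\ge2}\pi_i\varphi(\beta d_i)^2\le C_0.$$

Consider $y_i=\sqrt{\pi_i}\,\varphi(d_i\tau)$ as $\tau$ decreases at unit speed from $\beta$ to $0$. Then $v_i=\sqrt{\pi_i}\,\varphi'(d_i\tau)$, so
$$2\kappa\langle y,v\rangle>\|y\|^2+\|v\|^2\ge2\|y\|\|v\|.$$
This proves the angle condition and shows that $v\neq0$. At the end of this curve,
$$\|y\|^2=B+(\chi^\beta-1)/\beta\ge\chi^\beta.$$

The curve starts at $\ell e_1+y_\perp$, where $y_\perp\perp e_1$ and $\|y_\perp\|^2\le C_0$. Precede it by the straight segment from $2\ell e_1$ to this point. On the segment, $v=\ell e_1-D^{-1}y_\perp$. Both $y$ and $v$ lie within angle $\arctan(\sqrt{C_0}/\ell)$ of $e_1$, so the angle condition holds there too. Dividing the whole curve by $2\ell$ finishes the proof. □

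**The games.** We next find piecewise continuous matrices $J(\cdot)$ on $[0,S]$ with $Jy=\Lambda v$. In the general case, take
$$J=\frac L{\|y\|^2}\big(\langle y,v\rangle I+vy^\top-yv^\top\big).$$
Its symmetric part is at least $\mu I$ by (7). It is a multiple of the identity plus a skew matrix, and its norm is $L\|v\|/\|y\|=L$.

In the potential case, let $w=\Lambda v-\mu y$, which is nonzero because $\Lambda>\mu$. By (7),
$$(L-\mu)\langle w,y\rangle-\|w\|^2=\Lambda(L+\mu)\langle y,v\rangle-2\mu L\|y\|^2\ge0.$$
Thus $J=\mu I+ww^\top/\langle w,y\rangle$ is symmetric with spectrum in $[\mu,L]$, and $Jy=\Lambda v$.

An action of the decision-maker is a pair $u=(J,z)$, and it induces the costs
$$f_i^u(x)=\tfrac12J_{ii}(x_i-z_i)^2+(x_i-z_i)\sum_{j\ne i}J_{ij}(x_j-z_j).$$
Here $\omega_u(x)=J(x-z)$, and the equilibrium is $z$.

**The schedule.** Let $p_i=d_ip_{\min}$, with independent activations. Give agent 1 i.i.d. $\mathcal N(0,\sigma^2)$ noise and the others none. Set $h=\eta p_{\min}$, and take $\gamma_0$ small enough that $h\le1/2$. The decision-maker repeats the following period.

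1. Draw an independent uniform sign $\varsigma$. For $N=\lceil1/h\rceil$ rounds, use $J=\Lambda I$ and move $z$ by $\varsigma\Delta e_1$ after each round.
2. For $k=0,\dots,\lfloor S/h\rfloor-1$, use $J(kh)$ and keep $z$ fixed.

Fix a period. Let $\mathcal H$ be generated by its sign and by agent 1's activations and noise during its first phase. The error at the start of the period is independent of $\mathcal H$ and has mean zero by symmetry. By linearity, the conditional mean of the error given $\mathcal H$ at the end of the first phase is $X_Ne_1$, where
$$X_0=0,\qquad X_{k+1}=(1-\eta\theta_{1,k})X_k-\gamma\theta_{1,k}\zeta_{1,k}-\varsigma\Delta.$$
The noise and drift contributions to $X_N$ are orthogonal in $L^2$. We also have $\mathbb E(1-\eta\theta_{1,k})=1-h$ and $(1-h)^{N-1}\ge1/4$. Jensen's inequality therefore gives
$$\mathbb EX_N^2\ge\tfrac1{16}\big(Np_{\min}\gamma^2\sigma^2+N^2\Delta^2\big)\gtrsim\varepsilon_\gamma.$$

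In round $k$ of the second phase, the conditional mean is multiplied by $I-hDJ(kh)/\Lambda$. These are the Euler steps for $\dot y=-DJy/\Lambda$, whose coefficient is bounded and has finitely many jumps. Their product applied to $e_1$ therefore converges to $y(S)$ as $\gamma\to0$. This convergence does not involve $\sigma$ or $\Delta$. For sufficiently small $\gamma_0$, at the end of every period,
$$\mathbb E\|r_t\|^2\ge\mathbb E\big\|\mathbb E[r_t\mid\mathcal H]\big\|^2\ge\tfrac12\|y(S)\|^2\,\mathbb EX_N^2\gtrsim\chi^\beta\varepsilon_\gamma.\qquad\square$$

### B.3 Proof of Corollary 1

We have $\varepsilon_{\gamma_\star}=2\varepsilon_\star$, and $\gamma_\star\to0$ as $\Delta\to0$. Theorem 1 gives the upper bound.

For the lower bound, note that $\varepsilon_\gamma\ge\varepsilon_\star$ for every $\gamma$, so Theorem 2 covers $\gamma\le\gamma_0$. If $\gamma>\gamma_0$, use a constant quadratic game with the same noise. The most recent noise term alone gives $\mathbb E\|r_t\|^2\ge p_{\min}\gamma_0^2\sigma^2$ for $t\ge1$. This exceeds $\chi^\beta\varepsilon_\star$ once $\Delta$ is small. □

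## C Proofs for General Contracting Agents

### C.1 The Exponent

For each $\alpha>0$, the function $\Phi_\alpha$ is continuous, tends to $0$ at zero, and tends to $1$ at infinity. Hence $F(\alpha)=\sup_x\Phi_\alpha(x)$ is finite. As a supremum of convex functions, $F$ is convex and therefore continuous. Wherever $F>1$, the supremum is attained, so $F$ is strictly decreasing there. Since $F(1)=1$ and $F(\alpha)\ge\Phi_\alpha(1)\ge1/(e\alpha)$, equation (2) has a unique solution in $(0,1)$.

Moreover,
$$0\le\Phi_\alpha(x)-\frac{xe^{-x}}\alpha\le xe^{-x}\int_0^1\frac{e^{xz}-1}z\,dz,$$
and the right side is bounded in $x$. Thus $F(\alpha)=1/(e\alpha)+\mathcal O(1)$, which gives $\alpha(\rho)\sim\rho^2/e$.

From now on, $\alpha=\alpha(\rho)$ and $\Phi=\Phi_\alpha$.

### C.2 Proof of Theorem 3, Part 1

For any weights $g$, Definition 1 gives
$$\mathbb E_t\|\tilde r_t\|_g^2\le\sum_i(1-p_i)g_i\|r_{i,t}\|^2+\Big(\max_ip_ig_i\Big)\big(\rho^2\|r_t\|^2+s^2\big).\tag{9}$$
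Taking $g=1/p$ proves (4) with $h=1$, $c_0=1-\rho^2$ and $\varepsilon=s^2+(\Delta/p_{\min})^2$.

**The weights.** The limits of $\rho^2\Phi$ at zero and infinity are $0$ and $\rho^2$. Hence $\rho^2\Phi\le\rho$ outside some compact interval $I\subset(0,\infty)$. Choose $K\ge1/(1-\rho)$ so that $K\rho^2xe^{-x}\ge2$ on $I$. Set $k_0=\lceil K/p_{\max}\rceil$, and define
$$G_i(k_0)=\frac{\rho^2k_0^{\alpha-1}}{4p_{\max}},\qquad G_i(k+1)=(1-p_i)G_i(k)+\rho^2(k+1)^{\alpha-1}.$$
We claim that
$$p_iG_i(k)\le(k+1)^{\alpha-1}\qquad\text{for all }k\ge k_0.\tag{10}$$

By continuity in $p_i$, we may assume $p_i<1$ and write $1-p_i=e^{-q}$. Unroll the recursion and use
$$p_i(1-p_i)^{k-1-j}=\int_j^{j+1}qe^{-q(k-z)}dz.$$
This gives
$$p_iG_i(k)\le p_ie^{-q(k-k_0)}G_i(k_0)+\rho^2\int_{k_0}^kqe^{-q(k-z)}z^{\alpha-1}dz.\tag{11}$$
Let $x=qk$. If the integral ran over $[0,k]$, the last term would equal $k^{\alpha-1}\rho^2\Phi(x)$. The omitted part is at least
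$$\Omega:=\rho^2k_0^{\alpha-1}e^{-q(k-k_0)}\big(1-e^{-qk_0}\big).$$
Since $qk_0\ge p_i/p_{\max}$, we have $1-e^{-qk_0}\ge p_i/(2p_{\max})$. The first term in (11) is therefore at most $\Omega/2$. Also, $e^{qk_0}-1\ge qk_0$ gives
$$\Omega\ge\rho^2k^{\alpha-1}(k_0/k)^\alpha xe^{-x}\ge\rho^2k^{\alpha-1}(K/k)\,xe^{-x}.$$
It follows that
$$p_iG_i(k)\le k^{\alpha-1}\Big(\rho^2\Phi(x)-\frac{K\rho^2xe^{-x}}{2k}\Big).$$
For $x\in I$, the bracket is at most $1-1/k$ by (2). For $x\notin I$, it is at most $\rho\le1-1/k$. Since $k^{\alpha-1}(1-1/k)\le(k+1)^{\alpha-1}$, this proves (10).

**Conclusion.** Let $M=\lceil1/p_{\min}\rceil$ and $g^k=p_{\max}^\alpha G(k_0+k)$. By (9) and (10), condition (W1) holds with $n_k=p_{\max}^\alpha(k_0+k+1)^{\alpha-1}s^2$.

We have $k_0\asymp1/p_{\max}$ and $k_0+M\asymp1/p_{\min}$. Hence $g_i^0\asymp1$ and $\sum_{k<M}n_k\lesssim\chi^\alpha s^2$. The recursion gives $G_i(k)\le G_i(k_0)+k^\alpha/\alpha$, so $g_i^k\lesssim\chi^\alpha$. Finally, (10) gives $g_i^M\le\chi^\alpha p_{\min}/p_i$. Lemma 1(b) applies with $\Gamma=\chi^\alpha$. □

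### C.3 Proof of Theorem 3, Part 2

Let $\lambda$ maximize $\Phi$. For a large integer $N$, set $M=\lfloor N(1-1/\chi)\rfloor$ and $\tau_k=1-k/N$. Introduce agents $0,\dots,M$ with
$$p_0=\frac\lambda N,\qquad p_{k+1}=\frac\lambda{N\tau_k}\quad(0\le k<M).$$
One additional agent with probability $\chi\lambda/N$, who will remain at zero, makes the ratio exactly $\chi$. Agent 0 has a scalar action. The action of agent $k+1$ has the same dimension as the joint action of agents $0,\dots,k$.

In round $k$, agent $k+1$ has cost $\frac12\|x_{k+1}-\rho(x_0,\dots,x_k)\|^2$, where subscripts index agents. Every other agent $i$ has cost $\frac12\|x_i\|^2$. The joint best response is a linear map $T_k$ of norm $\rho$, and $\omega_k=I-T_k$. Each game is therefore $(1-\rho)$-strongly monotone with equilibrium zero, and best response is $\rho$-contracting.

Start agent 0 at one and all others at zero. Agent $j+1$ can leave zero only in round $j$, and it returns to zero at its next activation. Thus $A_k=\mathbb E\|r_k\|^2$ satisfies
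$$A_k=(1-p_0)^k+\rho^2\sum_{j<k}p_{j+1}(1-p_{j+1})^{k-1-j}A_j.\tag{12}$$
As $N\to\infty$, convergence of Riemann sums gives, uniformly in $k\le M$,
$$\rho^2\sum_{j<k}p_{j+1}(1-p_{j+1})^{k-1-j}\tau_j^{-\alpha}=\rho^2\int_{\tau_k}^1\lambda e^{-\lambda(1-\tau_k/z)}z^{-\alpha-1}dz+o(1).$$
If the integral ran over $[\tau_k,\infty)$, the substitution $z\mapsto\tau_k/z$ would give the value $\rho^2\Phi(\lambda)\tau_k^{-\alpha}=\tau_k^{-\alpha}$. The part over $[1,\infty)$ contributes at most $\lambda/\alpha$.

Put $c_1=\alpha e^{-\lambda}/(2\lambda)$. If $A_j\ge c_1\tau_j^{-\alpha}$ for all $j<k$, then for large $N$, equation (12) gives
$$A_k\ge e^{-\lambda}+c_1\big(\tau_k^{-\alpha}-\lambda/\alpha\big)-o(1)\ge c_1\tau_k^{-\alpha}.$$
By strong induction, this holds for all $k\le M$. Since $\tau_M\le2/\chi$ for large $N$, we conclude that $A_M\gtrsim\chi^\alpha$. □

## D Proofs for the Price-Setting Decision-Maker

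In this appendix, $\kappa=L/\mu$ and $\eta=\gamma L$.

### D.1 Regularity in a Fixed Game

**Lemma 3.** *Let $\omega$ be $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^m$, let $\gamma\le\mu/L^2$, and let $y_{j+1}=y_j-\gamma P\omega(y_j)$. For $a\in\mathbb R^m$, set $O^2=\frac1N\sum_{i=1}^N\|y_i-a\|^2$. Then*
$$\|y_N-y_j\|\le72\kappa^2\,O\sqrt{\frac{N-j}N}\qquad\text{whenever }0\le N-j\le N/4.$$

*Proof.* Define
$$\delta_j=-\gamma P\omega(y_j),\qquad Q_j=\|\delta_j\|^2_{1/p},\qquad z_j=\|y_N-y_j\|,\qquad F_j=\sum_{i=j}^{N-1}\|\delta_i\|^2.$$
Since $\delta_{j+1}=\delta_j-\gamma P(\omega(y_{j+1})-\omega(y_j))$, strong monotonicity and the step-size bound give $Q_{j+1}\le Q_j-\gamma\mu\|\delta_j\|^2$. Convexity of the squared norm gives
$$Q_j-Q_N\le2\langle P^{-1}\delta_j,\delta_j-\delta_N\rangle=2\gamma\langle\delta_j,\omega(y_N)-\omega(y_j)\rangle\le2\gamma L\|\delta_j\|z_j.$$
Hence $F_j\le2\kappa\|\delta_j\|z_j$. Equivalently, $F_j^2\le4\kappa^2z_j^2(F_j-F_{j+1})$ for $j<N$.

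Let $1\le N-j\le N/4$, so that $j-1\ge N/2$. If $F_j>0$, then
$$\frac1{F_{i+1}}-\frac1{F_i}\ge\frac1{4\kappa^2z_i^2}\qquad\text{for all }i<j.$$
Sum over $i$ and apply the Cauchy–Schwarz inequality. With $Z^2=\frac1N\sum_{i=1}^Nz_i^2$, we obtain $F_j\le16\kappa^2Z^2/N$. Since $z_j^2\le(N-j)F_j$,
$$z_j\le4\kappa Z\sqrt{(N-j)/N}.\tag{13}$$
This also holds if $F_j=0$ or $j=N$.

At least $N/(64\kappa^2)$ indices satisfy $0\le N-j\le N/(64\kappa^2)$. One of them has $\|y_j-a\|\le8\kappa O$, and for that index (13) gives $z_j\le Z/2$. Thus
$$Z\le O+\|y_N-a\|\le9\kappa O+Z/2.$$
Substituting $Z\le18\kappa O$ in (13) proves the lemma. □

### D.2 Proof of Theorem 4

By Theorem 1, $A=\limsup_t\mathbb E\|r_t\|^2$ is finite, and it vanishes if $\varepsilon_\gamma=0$. Assume $\varepsilon_\gamma>0$, fix $\bar A>A$, and put $R^2=\varepsilon_\gamma+\eta\bar A$. Write
$$x_{j+1}=x_j-\gamma P\omega_j(x_j)+\xi_j.$$
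The $\xi_j$ are martingale differences. Since $\omega_j(x_j^\star)=0$, for all large $j$ we have
$$\mathbb E\|\xi_j\|^2_{1/p}\le\gamma^2(L^2\bar A+\sigma^2)\le\eta R^2.\tag{14}$$

Let $K=\lceil(144\kappa^2)^2\rceil$. Let $l_1$ be the least integer with $K^{l_1}\ge1/(\eta p_{\min})$, and let $l_0\ge0$ be the largest with $K^{l_0}\le1/(4\eta p_{\max})$. Then
$$l_1-l_0\lesssim\log(2\chi),\qquad K^{l_1}\Delta\le K\sqrt{\varepsilon_\gamma}.$$
Fix a large $t$. Let $I_l$ consist of the $K^l$ rounds ending at $t$, and let $\bar x_l$ be the average of $x_j$ over $I_l$. For a process $q$, set
$$[q]_l^2=K^{-l}\sum_{j\in I_l}\mathbb E\|q_j\|^2,\qquad O_l=[x-\bar x_l]_l.$$

**Comparison with a frozen game.** Fix $l\le l_1$, and let $\omega$ be the gradient map in the first round of $I_l$. Start $y_{j+1}=y_j-\gamma P\omega(y_j)$ from the agents' action in that round, and put $q=x-y$. By (3), $\|\omega_j(x)-\omega(x)\|\le LK\sqrt{\varepsilon_\gamma}$ throughout $I_l$. Expanding the square and using strong monotonicity, Young's inequality and (14), we get for small $\eta$
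$$\mathbb E\|q_{j+1}\|^2_{1/p}\le\mathbb E\|q_j\|^2_{1/p}-\frac{\gamma\mu}2\,\mathbb E\|q_j\|^2+C\eta R^2.$$
Since $q$ starts at zero, summing over $I_l$ gives $[x-y]_l\lesssim R$.

**Decay of oscillation.** Let $l_0<l\le l_1$, and apply Lemma 3 pathwise with $a=\bar x_l$. By the choice of $K$, we have $[y-y_t]_{l-1}\le\frac12[y-\bar x_l]_l$. An average minimizes the mean squared deviation, so
$$O_{l-1}\le[x-y_t]_{l-1}\le\sqrt K\,[x-y]_l+\tfrac12[y-\bar x_l]_l\le\tfrac12O_l+CR.$$
On the longest window, Lemma 1(a) gives, for large $t$,
$$[x-x_t^\star]_{l_1}\le[r]_{l_1}+K^{l_1}\Delta\lesssim R.$$
This bounds both $O_{l_1}$ and $\|\bar x_{l_1}-x_t^\star\|_{L^2}$. Hence $O_l\lesssim R$ for all $l_0\le l\le l_1$. Since $\|\bar x_{l-1}-\bar x_l\|_{L^2}\le\sqrt K\,O_l$, telescoping yields
$$\|\bar x_{l_0}-x_t^\star\|_{L^2}\lesssim R\log(2\chi).\tag{15}$$

**The shortest window.** For $j\in I_{l_0}$, bound the mean increments and the martingale part separately:
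$$\|x_t-x_j\|_{L^2}\le K^{l_0}\eta p_{\max}\sqrt{\bar A}+\big(K^{l_0}\eta p_{\max}\big)^{1/2}R\le\tfrac14\sqrt{\bar A}+\tfrac12R.$$
Average over $j$ and add (15). Letting $t\to\infty$ and then $\bar A\downarrow A$, we obtain
$$\sqrt A\le\tfrac14\sqrt A+C\log(2\chi)\sqrt{\varepsilon_\gamma+\eta A}.$$
When $\eta\log^2(2\chi)$ is small enough, the terms involving $A$ on the right can be absorbed into the left side. This leaves $A\lesssim\log^2(2\chi)\,\varepsilon_\gamma$. □
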